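\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\xv}{{\bm x}}
\newcommand{\mv}{{\bm m}}
\newcommand{\rv}{{\bm r}}
\newcommand{\hmu}{\hat{\bm\mu}}
\newcommand{\umu}{\overline{\bm\mu}}
\newcommand{\lmu}{\underline{\bm\mu}}
\newcommand{\hv}{\hat{\bm v}}
\newcommand{\pow}[1]{^{(#1)}}

\title{\textbf{One Variance Suffices in Auditing}\\
\textbf{Differential Privacy with Random Canaries}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
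\maketitle

\begin{abstract}
We give a simpler proof of the main quantitative result of Pillutla, Andrew, Kairouz, McMahan, Oprea, and Oh: for weakly correlated canary tests, their $\ell$th-order Bernstein interval has width $O(n^{-(2\ell-1)/(2\ell)})$ after $n$ trials. The proof rests on three deterministic steps. First, a Lipschitz bound controls the sample variance at every order by the sample variance at order one. Second, the radii of the intervals satisfy a single quadratic inequality. Third, repeated squaring gives the exponent. Probability then enters the width bound once, through Markov's inequality. The argument applies to the original intervals, has explicit constants, and uses only the first of the original correlation hypotheses.
\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{DMNS} limits how well any test can detect one record from the output of an algorithm. An audit runs such a test on planted records, called canaries, and converts its error rates into a lower bound on the privacy parameter. With one canary in each of $n$ training runs, these rates are typically known only to within $1/\sqrt n$.

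Pillutla et al.\ \cite{source} improve on this by planting $K$ random canaries per run. Their main text states two results. Theorem~3 there says that DP is equivalent to a lifted version with random datasets, which permits the random canaries. Proposition~4 there carries the statistical content. It says that a recursively defined confidence interval of order $\ell$ has width $O(n^{-(2\ell-1)/(2\ell)})$ when the correlations of the tests at the dyadic orders are $O(1/K)$. We take this rate as the main theorem, and we prove both statements.

The original proof of the rate \cite[App.~C.3]{source} works order by order. At each order it expands a variance asymptotically, passes between an empirical and a population correlation, and invokes a separate hypothesis. It then substitutes the resulting estimates into one another. We show that the expansions, the empirical-to-population comparisons, and all but one of the hypotheses can be dropped.

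\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A Deterministic Width Bound}: On every sample, the radius of the $\ell$th-order interval is bounded in terms of one sample variance (Theorem~\ref{thm:width}). The proof in \S\ref{sec:width} is elementary and cites nothing.
\item \textbf{The Rate from Pairwise Correlation}: Markov's inequality turns this into the full rate theorem (Theorem~\ref{thm:rate} in \S\ref{sec:rate}). The higher-order hypotheses turn out to be redundant.
\end{enumerate}
The proof of the equivalence with lifted DP (\S\ref{sec:lidp}) condenses the averaging argument of \cite{source}. We claim no new idea for that statement.

\section{Background}\label{sec:background}

We recall the statistical model and the intervals of \cite{source}. A training run produces a vector $\xv\in\{0,1\}^K$ that records which canaries were detected.

\begin{definition}[Exchangeable Bernoulli]
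For $j\in[K]$, let $\mv_j$ be the average of $\prod_{k\in A}\xv_k$ over the $j$-element sets $A\subset[K]$. We write $\xv\sim\mathrm{XBern}_K(\mu_1,\dots,\mu_K)$ if the law of $\xv$ is invariant under permutations of the coordinates and $\expect[\mv_j]=\mu_j$ for all $j$.
\end{definition}

\paragraph{Notation.}
From $n$ i.i.d.\ copies $\xv\pow1,\dots,\xv\pow n$ we form
\[
\hmu_j=\frac1n\sum_{i=1}^n\mv_j\pow i,
\qquad
\hv_j=\frac1n\sum_{i=1}^n\big(\mv_j\pow i-\hmu_j\big)^2
=\frac1{2n^2}\sum_{i,i'=1}^n\big(\mv_j\pow i-\mv_j\pow{i'}\big)^2 .
\]
We write $[K]=\{1,\dots,K\}$ and $z_+=\max\{z,0\}$.

\paragraph{Higher-Order Bernstein Intervals.}
Suppose $2j\le K$. Let $A,B$ be independent uniform $j$-element subsets of $[K]$, and put $w_{jk}=\prob(|A\cup B|=k)$. On $\{0,1\}^K$, the monomials indexed by $A$ and $B$ multiply to the monomial indexed by $A\cup B$, and $A\cup B$ is uniform given its size. Hence $\mv_j^2=\sum_kw_{jk}\mv_k$, and
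\begin{equation}\label{eq:var}
\var(\mv_j)=\sum_{k=j}^{2j}w_{jk}\,\mu_k-\mu_j^2,
\qquad
\hv_j=\sum_{k=j}^{2j}w_{jk}\,\hmu_k-\hmu_j^2 .
\end{equation}
We have $w_{11}=1/K$. Beyond this, we only need that the weights are nonnegative and sum to one. The intervals invert Bernstein's inequality, with upper confidence bounds substituted for the higher moments in \eqref{eq:var}.

\begin{definition}[$\ell$th-order Bernstein interval \cite{source}]\label{def:ci}
Let $\ell\le K$ be a power of two, let $\beta\in(0,1)$, and set $a=\frac2n\log\frac\ell\beta$. For $j=\ell,\ell-1,\dots,1$, define
\begin{align*}
V_j(x)&=\begin{cases}
x(1-x)&\text{if }2j>\ell,\\[2pt]
w_{jj}\,x+\sum_{k=j+1}^{2j}w_{jk}\,\umu_k-x^2&\text{if }2j\le\ell,
\end{cases}\\
I_j&=\Big\{x\in[0,1]:\ |x-\hmu_j|\le\sqrt{a\,V_j(x)_+}+a/3\Big\},
\qquad \umu_j=\max I_j .
\end{align*}
Each $I_j$ is compact and contains $\hmu_j$. The output is $[\lmu_1,\umu_1]$ with $\lmu_1=\min I_1$, and its \emph{radius} is $\rv_1=\max_{x\in I_1}|x-\hmu_1|$.
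\end{definition}

This is the recursion that \cite{source} writes out for $\ell=1,2,4$ and describes for general $\ell$. Minor variants are covered in Appendix~\ref{app:variants}. The interval is valid without any assumption on correlations.

\begin{lemma}[Coverage]\label{lem:cover}
For every XBern distribution, each of the events $\mu_1>\umu_1$ and $\mu_1<\lmu_1$ has probability at most $\beta$. Their union has probability at most $(1+1/\ell)\beta$.
\end{lemma}

This is the union bound of \cite{source}, which we prove for all $\ell$ in Appendix~\ref{app:cover}. Our bound on the width does not use it.

\paragraph{Related Work.}
The closest work is \cite{source}, which has the only proof of the width bound for these intervals that we know of. Identity \eqref{eq:var} is a case of Hoeffding's variance computation for U-statistics \cite{hoeffding}. One-run auditing \cite{steinke} also uses many random canaries, with a different analysis.

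Adapting to a single sample variance is the idea behind empirical Bernstein bounds \cite{audibert,maurer} and betting intervals \cite{wsr}. Applied to $\mv_1$, such bounds achieve the rate of Theorem~\ref{thm:rate} with a different interval; Appendix~\ref{app:direct} gives a short instance. They do not bound the width of the interval in Definition~\ref{def:ci}.

Recursions over moments of doubling order also occur in reinforcement learning. Zhang, Ji, and Du \cite{zhang} bound one by a maximum of two terms, and our Step~3 is a finite-depth argument of the same kind. The fact that an $L$-Lipschitz map multiplies variance by at most $L^2$ is standard. Our contribution is to apply these ideas to the sample itself, which makes the analysis of the whole hierarchy deterministic.

\section{A Simpler Analysis of Auditing with Multiple Canaries}

We first record the equivalence with lifted DP (\S\ref{sec:lidp}). We then bound the radius on an arbitrary sample (\S\ref{sec:width}) and deduce the rate (\S\ref{sec:rate}).

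\subsection{From Fixed to Random Counter-Examples}\label{sec:lidp}

A mechanism $\Acal$ is $(\eps,\delta)$-DP if
\[
g(D_0,D_1,R):=\prob(\Acal(D_1)\in R)-e^\eps\,\prob(\Acal(D_0)\in R)\le\delta
\]
for all neighboring datasets $D_0,D_1$ and measurable sets $R$. It is $(\eps,\delta)$-LiDP (lifted DP) if the same inequality holds for every random triple $(\bm D_0,\bm D_1,\bm R)$ that is independent of the coins of $\Acal$ and has almost surely neighboring datasets. The probabilities are then over both the triple and the coins, and the events are assumed jointly measurable.

\begin{theorem}[{\cite[Thm.~3]{source}}]\label{thm:lidp}
The $(\eps,\delta)$-DP and $(\eps,\delta)$-LiDP conditions are equivalent.
\end{theorem}
\begin{proof}
By independence and Fubini's theorem, LiDP says that $\expect[g(\bm D_0,\bm D_1,\bm R)]\le\delta$ for every admissible random triple. This follows from the pointwise bound $g\le\delta$, and constant triples give the converse.
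\end{proof}

\subsection{From a Hierarchy of Correlations to One Sample Variance}\label{sec:width}

The idea is a dichotomy. Either the sample variance of $\mv_1$ already accounts for the radius, or the sample variances are negligible at every order. In the second case, the normalized radius is at least squared each time the order doubles. No radius exceeds one, so the first radius must be small.

\begin{theorem}\label{thm:width}
For all vectors $\xv\pow1,\dots,\xv\pow n\in\{0,1\}^K$, the $\ell$th-order Bernstein interval satisfies
\[
\rv_1\;\le\;\max\Big\{\ell\sqrt{2a\,\hv_1},\ \ (8a)^{1-1/(2\ell)}\Big\}.
\]
\end{theorem}

\begin{proof}
For $j\le\ell$ let $\rv_j=\max\{|x-\hmu_k|:k\le j,\ x\in I_k\}$, and for $j>\ell$ let $\rv_j=1$. This sequence is nondecreasing.

\medskip\noindent\emph{Step 1: one variance controls the rest.}
The statistic $\mv_j$ depends only on the number of ones in $\xv$. Turning a zero into a one increases $\mv_1$ by $1/K$. It increases $\mv_j$ by at most $j/K$, the fraction of $j$-element sets containing that coordinate. Thus $|\mv_j\pow i-\mv_j\pow{i'}|\le j\,|\mv_1\pow i-\mv_1\pow{i'}|$. Squaring and summing over $i,i'$ gives $\hv_j\le j^2\hv_1$.

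\medskip\noindent\emph{Step 2: a quadratic inequality.}
Fix $j\le\ell$ and $x\in I_j$. We claim that
\begin{equation}\label{eq:V}
V_j(x)\le\hv_j+3\,\rv_{2j}.
\end{equation}
If $2j>\ell$, this holds because $\rv_{2j}=1$. Otherwise, $V_j(x)$ is obtained from the formula \eqref{eq:var} for $\hv_j$ by moving each $\hmu_k$ a distance at most $\rv_{2j}$ within $[0,1]$. The weighted average changes by at most $\rv_{2j}$ and the square by at most $2\rv_{2j}$, which proves \eqref{eq:V}.

The distance $d=|x-\hmu_j|$ satisfies $d^2\le aV_j(x)_++ad$. This is clear if $d\le a/3$, and otherwise follows by squaring $d-a/3\le\sqrt{aV_j(x)_+}$. Using \eqref{eq:V}, Step~1, and $d\le\rv_{2j}$, we get $d^2\le a\ell^2\hv_1+4a\rv_{2j}$. The right side is nondecreasing in $j$, so
\begin{equation}\label{eq:quad}
\rv_j^2\;\le\;a\ell^2\,\hv_1+4a\,\rv_{2j}\qquad\text{for all }j\le\ell .
\end{equation}

\medskip\noindent\emph{Step 3: repeated squaring.}
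If $\rv_1^2\le2a\ell^2\hv_1$, we are done. Otherwise $a\ell^2\hv_1<\rv_j^2/2$ for every $j$, and \eqref{eq:quad} gives $(\rv_j/8a)^2\le\rv_{2j}/8a$. Taking $j=1,2,4,\dots,\ell$ yields
\[
\Big(\frac{\rv_1}{8a}\Big)^{2\ell}\le\frac{\rv_{2\ell}}{8a}=\frac1{8a},
\qquad\text{that is,}\qquad \rv_1\le(8a)^{1-1/(2\ell)} .\qedhere
\]
\end{proof}

\subsection{From the Sample Variance to the Rate}\label{sec:rate}

Proposition~4 of \cite{source} assumes $|\mu_{2j}-\mu_j^2|=O(1/K)$ for every power of two $j\le\ell$. We obtain its conclusion from the case $j=1$.

\begin{theorem}\label{thm:rate}
Fix a power of two $\ell$, a constant $C\ge0$, and $\beta,\gamma\in(0,1)$. Let $K=\lceil n^{(\ell-1)/\ell}\rceil$, with $n$ large enough that $K\ge\ell$. Take $n$ i.i.d.\ samples from an $\mathrm{XBern}_K$ distribution with $\mu_2-\mu_1^2\le C/K$ (no condition is imposed if $K=1$). Then, with probability at least $1-\gamma$, the $\ell$th-order Bernstein interval has radius
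\[
\rv_1\le\frac{C'}{n^{(2\ell-1)/(2\ell)}},
\qquad\text{where}\quad
C'=\max\Big\{2\ell\sqrt{t(1+C)/\gamma},\ (16t)^{1-1/(2\ell)}\Big\},\quad t=\log\frac\ell\beta .
\]
With probability at least $1-\gamma-(1+1/\ell)\beta$, this bound holds together with $|\mu_1-\hmu_1|\le\rv_1$.
\end{theorem}

\begin{proof}
We have
\begin{equation}\label{eq:v1}
\expect[\hv_1]\le\var(\mv_1)\le(1+C)/K .
\end{equation}
The second inequality is trivial for $K=1$, and otherwise \eqref{eq:var} gives $\var(\mv_1)\le1/K+\mu_2-\mu_1^2$. By Markov's inequality, $\hv_1\le(1+C)/(\gamma K)$ with probability at least $1-\gamma$. Substitute this, $a=2t/n$, and $nK\ge n^{(2\ell-1)/\ell}$ into Theorem~\ref{thm:width}. The last assertion follows from Lemma~\ref{lem:cover}.
\end{proof}

\paragraph{Estimation Error vs.\ Interval Width.}
The conclusion is displayed in \cite{source} as $|\mu_1-\hmu_1|=O(n^{-(2\ell-1)/(2\ell)})$. Read only as a bound on the estimation error, it follows at once from \eqref{eq:v1} and Chebyshev's inequality. An auditor does not know $C$, however, and needs the interval computed from the data to be this narrow. Theorem~\ref{thm:rate} proves that stronger statement.

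\section{Conclusion}

The width of a higher-order Bernstein interval is controlled by the sample variance of the fraction of detected canaries, together with a term that depends only on $n$, $\ell$, and $\beta$. The exponent $1-1/(2\ell)$ comes from squaring $\log_2(2\ell)$ times. For the rate guarantee, it is therefore enough to design canaries whose tests have small pairwise correlation.

\appendix

\section{Properties of the Bernstein Intervals and Further Details}

\subsection{Coverage (Lemma~\ref{lem:cover})}\label{app:cover}

We use Bernstein's inequality \cite[Ch.~2]{blm} in the following form. Let $\hmu$ be the average of $n$ i.i.d.\ variables in $[0,1]$ with mean $\mu$ and variance $\sigma^2$. For $t>0$, each of $\hmu-\mu$ and $\mu-\hmu$ exceeds $\sqrt{2\sigma^2t/n}+2t/(3n)$ with probability at most $e^{-t}$.

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Put $b_j=\sqrt{a\var(\mv_j)}+a/3$. Each of the $\ell+1$ events
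\[
E_0=\{\mu_1\ge\hmu_1-b_1\},\qquad E_j=\{\mu_j\le\hmu_j+b_j\}\quad(j\in[\ell])
\]
fails with probability at most $\beta/\ell$. Suppose that $\mu_k\le\umu_k$ for all $j<k\le\ell$. Then $V_j(\mu_j)\ge\var(\mv_j)$, by \eqref{eq:var} if $2j\le\ell$ and by $\mv_j^2\le\mv_j$ otherwise. On $E_j$, either $\mu_j\le\hmu_j$ or $\mu_j\in I_j$, so $\mu_j\le\umu_j$. Downward induction gives $\mu_1\le\umu_1$ on $E_1\cap\dots\cap E_\ell$. Replacing $E_1$ by $E_0$ in the last step gives $\mu_1\ge\lmu_1$. The union bound gives all three claims.
\end{proof}

\subsection{Variants of the Interval}\label{app:variants}

As in the correctness proofs of \cite{source}, we take the endpoints to be the extreme solutions of the defining inequality. We read a negative $V_j(x)$ as zero. Discarding such $x$ instead can only shrink the sets $I_j$, so the width bound still holds.

Definition~\ref{def:ci} agrees with Eq.~(7) of \cite{source}. Algorithms~3 and~4 there round the coefficient $1-1/K$ of $\umu_2$ in $V_1$ up to $1$. This increases $V_1$ by at most $1/K$. Coverage is preserved, and \eqref{eq:quad} and Theorem~\ref{thm:width} hold with $\hv_1+1/K$ in place of $\hv_1$. Hence Theorem~\ref{thm:rate} holds with $2+C$ in place of $1+C$.

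\subsection{Dependence on the Failure Probability}

The constant $C'$ can be made logarithmic in $1/\gamma$. We have $n\hv_1\le\sum_i(\mv_1\pow i-\mu_1)^2$, and $e^z\le1+2z$ on $[0,1]$. Therefore $\expect[e^{n\hv_1}]\le e^{2n\var(\mv_1)}$, and with probability at least $1-\gamma$,
\[
\hv_1\le2\var(\mv_1)+\frac{\log(1/\gamma)}n .
\]
Since $K\le n$, the factor $(1+C)/\gamma$ in Theorem~\ref{thm:rate} may be replaced by $2+2C+\log(1/\gamma)$.

\subsection{Redundancy of the Higher-Order Hypotheses}

Let $2j\le K$. Step~1, applied to two independent copies of $\xv$, gives $\var(\mv_j)\le j^2\var(\mv_1)$. By \eqref{eq:var}, $\var(\mv_j)$ differs from $\mu_{2j}-\mu_j^2$ by at most $1-w_{j,2j}=\prob(A\cap B\ne\emptyset)\le j^2/K$. Thus $\mu_2-\mu_1^2\le C/K$ implies
\[
|\mu_{2j}-\mu_j^2|\le j^2(2+C)/K .
\]

\section{The Same Rate from a Non-Recursive Interval}\label{app:direct}

An auditor who is free to change the interval can reach the rate for all $\ell$ with one formula. The argument is a standard one of the empirical Bernstein type \cite{wsr}, using the logarithmic inequality of \cite{cms}. Nothing above depends on it.

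\begin{proposition}
For $K\le n$ and every $\mathrm{XBern}_K$ distribution, with probability at least $1-\beta$,
\[
|\mu_1-\hmu_1|\le\frac{K\hv_1+4\log(2/\beta)}{\sqrt{nK}} .
\]
Under the hypotheses of Theorem~\ref{thm:rate}, the right side has expectation at most $\big(1+C+4\log(2/\beta)\big)\,n^{-(2\ell-1)/(2\ell)}$.
\end{proposition}

\begin{proof}
For $|z|\le1/2$ we have $e^{z-z^2}\le1+z$, because $\log(1+z)-z+z^2$ vanishes at $0$ and has derivative $z(1+2z)/(1+z)$. Let $\lambda=\frac12\sqrt{K/n}$ and $\bm y_i=\mv_1\pow i-\mu_1$. By independence, $\expect\exp(\pm\lambda\sum_i\bm y_i-\lambda^2\sum_i\bm y_i^2)\le1$. Put $d=|\hmu_1-\mu_1|$, so that $\frac1n\sum_i\bm y_i^2=\hv_1+d^2$. Markov's inequality for both signs gives, with probability at least $1-\beta$,
\[
d\le\lambda(\hv_1+d^2)+\frac{\log(2/\beta)}{n\lambda}.
\]
Since $\lambda d^2\le d/2$, rearranging proves the first claim. The second follows from \eqref{eq:v1}.
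\end{proof}

\end{document}
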